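\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Av}{\operatorname{Av}}

\title{Computationally Optimal Entrywise Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well an efficient algorithm can solve the problem behind entrywise sampling: given a matrix $A$ and a budget $s$, minimize $\|A-B\|_2$ over all matrices $B$ with $s$ non-zeros. For data matrices, which have many columns of bounded norm, we find the exact answer. Sampling entries independently, with probabilities and values given by a semidefinite program, comes within a factor $\sqrt2+o(1)$ of the best $s$-sparse matrix, and every smaller constant is NP-hard. If the sketch may have $Ks$ non-zeros, the threshold is exactly $\sqrt{1+1/K}$, for every $K\ge1$. General matrices are strictly harder. To come within $1+\delta$ of the best $s$-sparse error in polynomial time, $\Theta(s/\delta^2)$ non-zeros are sufficient and, unless $\mathrm{P}=\mathrm{NP}$, necessary. For data matrices the corresponding number is $s/(2\delta+\delta^2)$. The threshold $\sqrt2$ also holds for rounding a wide matrix to the integers.
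\end{abstract}

\section{Introduction}

A sparse matrix $B$ that is close in spectral norm to an $m\times n$ matrix $A$ can stand in for $A$ in eigenvector computations, regression and matrix multiplication \cite{AM07,AHK06,BKKS21}. The smallest error possible with $s$ non-zero entries is
\[
\OPT_s(A)=\min\{\|A-B\|_2 : \nnz(B)\le s\}\enspace .
\]
Most work on sparsification bounds the error of a particular sampling scheme in terms of norms of $A$. Achlioptas, Karnin and Liberty \cite{AKL13} asked for more, namely a scheme that is nearly optimal on the matrix at hand. They considered data matrices, whose $n\gg m$ columns are observations of $m$ attributes. For these they found a sampling distribution whose matrix Bernstein bound is within a factor $3$ of the best such bound.

This leaves open whether sampling is the right method in the first place. An algorithm could correlate its choices, or pick values so that errors cancel. We therefore compete against $\OPT_s(A)$ itself, and we allow all polynomial-time algorithms.

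We show that on data matrices the following procedure is the best possible. Solve one semidefinite program to get a probability and a value for each position. Then fill the positions independently. With $Ks$ non-zeros, the error is essentially at most $\sqrt{1+1/K}\cdot\OPT_s(A)$. Improving this ratio by any constant, for any $K\ge1$, is NP-hard. So sketches that beat this ratio can exist, but in the worst case they cannot be found efficiently.

We also show that the restriction to data matrices changes the complexity of the problem. On a data matrix, the bias of the sketch and its sampling noise add in squares, and the ratio tends to $1$ at the rate $1/K$. On a general matrix they can be forced to add linearly. The best ratio achievable in polynomial time is then $1+\Theta(1/\sqrt K)$ for large $K$.

\section{The Benchmark and Related Work}\label{sec:past}

In the Frobenius norm the best sketch keeps the $s$ largest entries. No such rule is available in the spectral norm, and starting with Achlioptas and McSherry \cite{AM07} the main tool has been random sampling. The probabilities have been proportional to squared entries \cite{AM07,DZ11}, to magnitudes \cite{AHK06}, or to magnitudes reweighted by rows \cite{AKL13}. Braverman, Krauthgamer, Krishnan and Sapir \cite{BKKS21} extended the sparsity bound of \cite{AKL13} to all matrices, and constructed matrices on which it is nearly tight.

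None of these results bounds the ratio to $\OPT_s(A)$. For unbiased sketches, the class over which \cite{AKL13} optimizes, this ratio is unbounded. Suppose $A$ has orthogonal $\pm1$ rows, $\E B=A$ and $\E\nnz(B)\le s$. Cauchy--Schwarz gives $\E\|A-B\|_2^2\ge\E\|A-B\|_F^2/m\ge n(mn/s-1)$, whereas the zero matrix has squared error $n$. Guarantees relative to the optimum are known in a different setting, where the sparsity pattern is prescribed, the norm is Frobenius, and the cost is the number of matrix-vector products \cite{ACD24,MR26}. We know of no published approximation ratio or hardness of approximation for $\OPT_s$.

The closest hardness results concern sparse least squares \cite{Nat95,FKT15}. Recently, Lin, Mirrokni and Woodruff \cite{LMW26} showed, under a form of the Small-Set Expansion Hypothesis, that the sparsity there must grow almost linearly with the condition number. In least squares the reduction chooses the quadratic form that measures error. Here the norm is fixed, and it inspects every direction. Related hardness results are those of Spielman and Zhang \cite{SZ22} for signing rank-one matrices, which is tight up to a constant factor, and of Sao et al.\ \cite{SMV26} for exact rounding under a given quadratic loss.

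Several of our tools are borrowed. The constraint $X^2\le pY$ below is the perspective relaxation \cite{FG06}, a relative of which was combined with randomized rounding for regression in \cite{PWE15}. The rate $1/K$ is that of Maurey's sampling argument \cite{Pis81}. Our first reduction uses many provers in the manner of Feige \cite{Fei98}, and the symmetry of 3-coloring in the manner of Feige, Halld\'orsson, Kortsarz and Srinivasan \cite{FHKS02}. Our second reduction uses the subspace that Guruswami, Raghavendra, Saket and Wu \cite{GRSW16} attach to smooth label cover, together with their decoding argument (see also \cite{BRS17}). Our algorithm for general matrices combines bit-by-bit rounding \cite{LSV86} with Ezeunala and Jiang's algorithmic version \cite{EJ26} of the theorem of Marcus, Spielman and Srivastava \cite{MSS15}.

\section{Our Approach}\label{sec:approach}

From now on $\|\cdot\|$ is the spectral norm for matrices and the Euclidean norm for vectors. If $B$ has independent entries and mean $X$, then
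\begin{equation}\label{eq:biasvar}
\E[(A-B)(A-B)^T]=(A-X)(A-X)^T+\diag\Big(\sum\nolimits_j\Var B_{ij}\Big)_{i\le m}\enspace .
\end{equation}
We optimize over the bias as well as the probabilities. Let $p_{ij}$, $X_{ij}$ and $Y_{ij}$ stand for $\Pr[B_{ij}\ne0]$, $\E B_{ij}$ and $\E B_{ij}^2$. We minimize $t$ subject to
\begin{align}
&0\le p_{ij}\le1,\quad Y_{ij}\ge0,\quad X_{ij}^2\le p_{ij}Y_{ij} &&\text{for all } i,j,\label{c:persp}\\
&(A-X)(A-X)^T\preceq tI,\label{c:bias}\\
&\textstyle\sum_j(A_{ij}^2-2A_{ij}X_{ij}+Y_{ij})\le t &&\text{for all } i,\label{c:row}\\
&\textstyle\sum_{ij}p_{ij}\le s.\label{c:budget}
\end{align}
This is a semidefinite program.\footnote{Inputs are rational. We suppress the exponentially small errors that come from solving semidefinite programs and from rounding square roots. Each of our bounds has room to absorb them.} It bounds each term of \eqref{eq:biasvar} by $t$, which accounts for the factor $\sqrt2$. Oversampling by $K$ divides the second term by $K$. On a data matrix the left side of \eqref{eq:biasvar} controls the actual error, by the following inequality.

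\begin{theorem}[Matrix Bernstein inequality \cite{Tro12}]\label{thm:MB}
Let $Z_j$ be independent, symmetric, zero-mean $m\times m$ matrices with $\lambda_{\max}(Z_j)\le L$ and $\|\sum_j\E Z_j^2\|\le v$. For all $x\ge0$,
\[
\Pr\Big[\lambda_{\max}\Big(\sum\nolimits_jZ_j\Big)\ge x\Big]\le m\exp\Big(-\frac{x^2}{2v+2Lx/3}\Big)\enspace .
\]
\end{theorem}

Most of the work is in showing that the two terms of \eqref{eq:biasvar} cannot be kept apart. Let $P$ be a projector. By appending a huge number of tiny columns to a matrix, we add a multiple of $P$ to $(A-B)(A-B)^T$ which no sparse $B$ can remove. We design the other columns so that a satisfying assignment of a formula steers all their noise away from the range of $P$. If the formula is unsatisfiable, every sketch leaves as much noise in that range as independent sampling does.

The difficulty is that the steered noise must be almost perfectly isotropic in the remaining directions, since any excess there is lost from the ratio. In usual reductions the choices of neighboring variables are strongly correlated, which destroys isotropy. We remove these correlations with random signs. We then enforce consistency through random permutations, whose correlations are small and negative.

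For general matrices we also append tiny rows, which carry a second projector $Q$. Noise that connects the range of $P$ to the range of $Q$ raises the spectral norm to first order. We show that avoiding such noise is NP-hard too.

\section{Data Matrices and Statement of Results}\label{sec:results}

Write $A^{(j)}$ for the $j$-th column of $A$, and let $\gamma=\max_j\|A^{(j)}\|$.

\begin{definition}\label{def:data}
For $0<\eta\le1$, the pair $(A,s)$ is an \emph{$\eta$-data instance} if $\gamma^2\, m\ln(4m)\le\eta^3\,\OPT_s(A)^2$.
\end{definition}

This describes the situation that motivates \cite{AKL13}, in which each observation is bounded while their number grows. Suppose the columns have comparable norms, $A$ has stable rank $r=\|A\|_F^2/\|A\|^2$, and $\OPT_s(A)=\eps\|A\|$. Then the definition holds once $n$ is a large multiple of $rm\log m/(\eta^3\eps^2)$. The formal definition in \cite{AKL13} is different. It requires that every row have L1 norm at least that of every column, that $(\sum_{ij}|A_{ij}|)^2\ge50m\|A\|^2$, and that $m\ge50$. Our hard data instances meet both definitions.

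\begin{algorithm}[h!]
\caption{Sketch $A$ with $S$ non-zeros, competing against $s\le S$ non-zeros}\label{alg}
\begin{algorithmic}[1]
\State Set $K\leftarrow S/s$ and $R\leftarrow\gamma\sqrt{m/\eta}$
\State Minimize $t$ subject to \eqref{c:persp}--\eqref{c:budget}, and set $\rho_{ij}\leftarrow\min\{1,Kp_{ij}\}$
\Repeat
\State Independently set $B_{ij}\leftarrow X_{ij}/\rho_{ij}$ with probability $\rho_{ij}$, and $B_{ij}\leftarrow0$ otherwise\label{st:sample}
\State Set to zero every column of $B$ with $\|A^{(j)}-B^{(j)}\|>R$\label{st:trunc}
\Until{$\nnz(B)\le S$ and $\|A-B\|\le\sqrt{(1+\eta)(1+1/K)t}+R\sqrt{\ln(4m)}$}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For every $A$, all integers $1\le s\le S\le mn$ and every $0<\eta\le1$, Algorithm~\ref{alg} runs in expected polynomial time. With $K=S/s$, its output satisfies $\nnz(B)\le Ks$ and
\[
\|A-B\|\le\sqrt{(1+\eta)(1+1/K)}\;\OPT_s(A)+\gamma\sqrt{m\ln(4m)/\eta}\enspace .
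\]
On $\eta$-data instances this is at most $(\sqrt{1+1/K}+2\eta)\,\OPT_s(A)$.
\end{theorem}

Our first main result is that this ratio is the threshold, for every $K$.

\begin{theorem}\label{thm:hard}
Fix $K\ge1$, $0<\eta\le1$ and $c>0$. Given $(A,s,\eps)$, it is NP-hard to distinguish
\[
\OPT_s(A)\le\eps\qquad\text{from}\qquad\OPT_{Ks}(A)\ge\big(\sqrt{1+1/K}-\eta\big)\eps+m^c\gamma\enspace .
\]
This holds even for $\eta$-data instances that are also data matrices in the sense of \cite{AKL13}.
\end{theorem}

Our second main result determines the rate for general matrices.

\begin{theorem}\label{thm:general}
\begin{enumerate}
\item[(a)] Given any $A$, $s\ge1$ and $0<\delta\le1$, one can find $B$ with $\nnz(B)=O(s/\delta^2)$ and $\|A-B\|\le(1+\delta)\OPT_s(A)$, in time polynomial in the input size and $1/\delta$.
\item[(b)] Fix $K\ge1$. Given $(A,s,\eps)$, it is NP-hard to distinguish $\OPT_s(A)\le\eps$ from $\OPT_{Ks}(A)>\big(1+\frac1{300\sqrt K}\big)\eps$.
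\end{enumerate}
\end{theorem}

The error of a sketch can be evaluated efficiently. Hence an algorithm that beats these ratios would imply $\mathrm{P}=\mathrm{NP}$, or $\mathrm{NP}\subseteq\mathrm{BPP}$ if it is randomized. We do not determine the exact ratio for general matrices at a fixed $K$. The table compares our guarantees with earlier ones.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}\hline
Citation & Matrices & Benchmark & Ratio\\\hline
\cite{AM07,AHK06,DZ11,BKKS21} & all & norms of $A$ & \\\hline
\cite{AKL13} & data & best Bernstein bound for unbiased sampling & $3$\\\hline
This paper & data & best $s$-sparse matrix & $\sqrt{1+1/K}$, tight\\\hline
This paper & all & best $s$-sparse matrix & $1+\Theta(1/\sqrt K)$, large $K$\\\hline
\end{tabular}
\end{center}

Appendix~\ref{app:int} proves the threshold $\sqrt2$ for quantization. Appendix~\ref{app:stream} attains the ratio of Theorem~\ref{thm:alg} in one pass over randomly ordered columns.

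\section{Proof of Theorem~\ref{thm:alg}}

We first bound the second moment of the error, and then pass to its norm.

\begin{lemma}\label{lem:moment}
The optimal value of the program is at most $\OPT_s(A)^2$. For any solution of \eqref{c:persp}--\eqref{c:row}, the matrix $\tilde B$ drawn in Step~\ref{st:sample} satisfies $\E[(A-\tilde B)(A-\tilde B)^T]\preceq(1+1/K)tI$.
\end{lemma}
\begin{proof}
Let $B^*$ be an optimal sketch. Take $X=B^*$ and $Y_{ij}=X_{ij}^2$, and let $p$ be the indicator of the support of $B^*$. The left side of \eqref{c:row} is then a squared row norm of $A-B^*$, so $t=\OPT_s(A)^2$ is feasible.

For the second claim, note that $p_{ij}=0$ forces $X_{ij}=0$, so $\E\tilde B=X$. Also $Y_{ij}\ge X_{ij}^2$. If $\rho_{ij}\in\{0,1\}$ the entry has no variance. Otherwise its variance is $X_{ij}^2/(Kp_{ij})-X_{ij}^2\le(Y_{ij}-X_{ij}^2)/K$. The left side of \eqref{c:row} equals $\sum_j(A_{ij}-X_{ij})^2+\sum_j(Y_{ij}-X_{ij}^2)$, so
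\begin{equation}\label{eq:rowvar}
\sum\nolimits_j(Y_{ij}-X_{ij}^2)\le t\enspace .
\end{equation}
The claim follows from \eqref{eq:biasvar} and \eqref{c:bias}.
\end{proof}

\begin{lemma}\label{lem:trunc}
Let $\tilde B$ have independent columns and satisfy $\E[(A-\tilde B)(A-\tilde B)^T]\preceq\mu I$. Let $B$ be the result of applying Step~\ref{st:trunc} to $\tilde B$. With probability at least $1-\theta$,
\[
\|A-B\|\le\sqrt{(1+\eta)\mu}+R\sqrt{\ln(m/\theta)}\enspace .
\]
\end{lemma}
\begin{proof}
Let $f_j=A^{(j)}-B^{(j)}$. Since $R\ge\gamma$, we always have $\|f_j\|\le R$. By Markov's inequality, the expected number of columns set to zero is at most $m\mu/R^2=\eta\mu/\gamma^2$. Each such column has $f_jf_j^T\preceq\gamma^2I$. Hence $\sum_j\E f_jf_j^T\preceq\mu'I$, where $\mu'=(1+\eta)\mu$.

Apply Theorem~\ref{thm:MB} to the matrices $f_jf_j^T-\E f_jf_j^T$, with $L=R^2$ and $v=R^2\mu'$. Writing $l=\ln(m/\theta)$, we get with probability at least $1-\theta$ that
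\[
\|A-B\|^2\le\mu'+R\sqrt{2\mu'l}+\tfrac23R^2l\le(\sqrt{\mu'}+R\sqrt l)^2\enspace .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The number of sampled positions is a sum of independent Bernoulli variables with mean at most $S$. If the mean of such a sum is an integer, it is also a median \cite{JS68}. Raising the probabilities until the mean equals $S$ shows that $\nnz(B)\le S$ with probability at least $1/2$. By Lemmas~\ref{lem:moment} and~\ref{lem:trunc} with $\theta=1/4$, each round therefore succeeds with probability at least $1/4$. The error bound follows from $t\le\OPT_s(A)^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

We start from a standard game. Let $G$ be a $5$-regular graph and let $\tau\ge1$. Put $U=E(G)^\tau$ and $V=V(G)^\tau$, and write $u\sim v$ if $v_i$ is an endpoint of $u_i$ for every $i$. This bipartite graph has degrees $2^\tau$ and $5^\tau$. A label of $u$ is a proper 3-coloring of each of its $\tau$ edges separately, so there are $6^\tau$ labels. A label of $v$ is an element of $\Gamma=[3]^\tau$. If $u\sim v$, a label $\ell$ of $u$ restricts to a label $\pi_{uv}(\ell)$ of $v$. A labeling satisfies the pair $u\sim v$ if it gives $v$ the restriction of the label of $u$.

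\begin{theorem}[{\cite[Proposition 15]{FHKS02} and \cite{Raz98}}]\label{thm:game}
For every $\zeta>0$ there are $\tau$ and a polynomial-time map from 3SAT formulas to $5$-regular graphs $G$ with the following property. If the formula is satisfiable, $G$ is 3-colorable. Otherwise no labeling satisfies more than a $\zeta$ fraction of the pairs $u\sim v$.
\end{theorem}

If $G$ is 3-colorable, fix a proper coloring and permute the colors at random, independently in each of the $\tau$ coordinates. We call the result a \emph{random perfect labeling}. It satisfies all pairs, and each single label is uniformly distributed.

\subsection{The construction}

Let $1/\xi$ be a large integer, and set
\[
C=\xi^{-2},\qquad h=2\xi^{-4},\qquad D=4h\xi^{-2},\qquad L=Dh,\qquad\zeta=1/(hD^2L^2)\enspace .
\]

\noindent{\bf Nodes and pools.} A \emph{node} is an element $w=(u,i)$ of $U\times[D]$, and its labels are those of $u$. A \emph{pool} is a tuple $e=(v;u_1,\dots,u_D)$ with $u_i\sim v$ for all $i$. Its members are the $D$ nodes $(u_i,i)$. For a member $w=(u_i,i)$ we write $\pi_{w,e}=\pi_{u_iv}$. Every node belongs to $\Delta=2^\tau5^{\tau(D-1)}$ pools.

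\medskip\noindent{\bf Coordinates.} A \emph{block} is a pair $(w,c)$ consisting of a node and a \emph{copy} $c\in[C]$. Let $k$ be the number of blocks. The block $(w,c)$ has one coordinate $(w,c,\ell,\mathbf z)$ for each label $\ell$ and each vector $\mathbf z=(z_e)_{e\ni w}$ of \emph{slots} $z_e\in[h]$. Thus a block has $q=6^\tau h^\Delta$ coordinates, and there are $m=kq$ in all. For fixed $\xi$, the number $q$ is a constant and $m$ is polynomial in the size of the formula.

\medskip\noindent{\bf Linear forms.} For $x\in\R^m$, a pool $e$, a copy $c$, $\lambda\in\Gamma$ and $z\in[h]$, let $H_{e,c,\lambda,z}(x)$ be the sum of the coordinates $x(w,c,\ell,\mathbf z)$ with $w\in e$, $\pi_{w,e}(\ell)=\lambda$ and $z_e=z$. We use two kinds of linear forms $\phi_r$, each with a weight $\omega_r$.
\begin{itemize}
\item The \emph{pool forms} are $H_{e,c,\lambda,z}-H_{e,c,\lambda,z'}$ for $z<z'$. Each has weight $1/(h\Delta)$.
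\item The \emph{mass form} of a node is $\xi$ times the sum of all coordinates in its $C$ blocks. It has weight $1/\xi$.
\end{itemize}
Define the symmetric matrix $W$ by $x^TWx=\sum_r\omega_r\phi_r(x)^2$. Let $P$ be the orthogonal projector onto its range. Both matrices are rational and computable in polynomial time.

\medskip\noindent{\bf Targets.} Assign to each node a different row of a Sylvester--Hadamard matrix of order $T_0\le2k$. Each of the $T_0$ columns gives a sign vector $\chi=(\chi_w)$. For a uniformly random column, $\E\chi_w\chi_{w'}=0$ whenever $w\ne w'$. The \emph{target} $a_\chi\in\R^m$ equals $\chi_w/q$ on every coordinate of node $w$.

\medskip
The pool forms that involve a given coordinate have total weight $(h-1)/h$, and they all vanish on $a_\chi$. The mass forms have total weight $k/(C\xi)=\xi k$, and they add $\xi$ to each diagonal entry of $W$. Therefore, for every $b\in\R^m$,
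\begin{equation}\label{eq:facts}
\tr W\le(1+\xi)m,\qquad\sum_r\omega_r\le2m,\qquad\sum_{r:\,\phi_r(a_\chi-b)\ne0}\omega_r\le\nnz(b)+\xi k\enspace .
\end{equation}

\subsection{Unsatisfiable formulas}

We bound the error in L1. Both of our reductions use this form of the bound.

\begin{lemma}\label{lem:sound}
Suppose the formula is unsatisfiable. For every $\chi$ and every $b\in\R^m$, writing $\nnz(b)=\kappa k$,
\[
\sum\nolimits_r\omega_r|\phi_r(a_\chi-b)|\ge k\big(1-2\xi(1+\kappa)\big)\enspace .
\]
\end{lemma}
\begin{proof}
Say that a member $w$ of $e$ \emph{hits} $\lambda$ in $(e,c)$ if $b(w,c,\ell,\mathbf z)\ne0$ for some $\mathbf z$ and some $\ell$ with $\pi_{w,e}(\ell)=\lambda$. Call $(e,c)$ \emph{spoiled} if two members hit the same $\lambda$. We first show that this is rare.

At most a $\kappa/L$ fraction of the blocks have more than $L$ non-zeros. By regularity, at most a $D\kappa/L$ fraction of the pairs $(e,c)$ contain such a block. Give these blocks empty lists, and give every other block the list of labels that appear in its non-zeros.

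Fix a copy $c$ and indices $i\ne i'$. Label each $u\in U$ with a random element of the list of $((u,i),c)$. To label $v\in V$, pick a random $u'\sim v$ and restrict a random element of the list of $((u',i'),c)$. Use arbitrary labels when a list is empty. If the restricted lists of members $i$ and $i'$ meet in a fraction $f$ of the pools, this labeling satisfies an expected fraction at least $f/L^2$ of the pairs. So $f\le L^2\zeta$. The fraction of spoiled pairs is therefore at most $D\kappa/L+D^2L^2\zeta=(1+\kappa)/h$.

For a block $\beta$, let $n_\beta$ be its number of non-zeros, $\mu_\beta$ the sum of its entries, and $d_\beta$ the fraction of its $\Delta$ pairs $(e,c)$ that are spoiled. The average of $d_\beta+n_\beta/h$ over all blocks is at most $2(1+\kappa)/h$. Call a node \emph{good} if $d_\beta+n_\beta/h\le\xi$ for each of its $C$ blocks. By Markov's inequality, the fraction of nodes that are not good is at most $2C(1+\kappa)/(h\xi)=\xi(1+\kappa)$.

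Let $\beta=(w,c)$ be a block of a good node, and let $(e,c)$ be unspoiled, with $w\in e$. If $w$ hits $\lambda$, the numbers $H_{\lambda,z}=H_{e,c,\lambda,z}(b)$ involve no other block. At most $n_\beta$ of them are non-zero, so
\[
\sum_{\lambda\text{ hit by }w}\ \sum_{z<z'}|H_{\lambda,z}-H_{\lambda,z'}|\ \ge\ (h-n_\beta)\sum_{\lambda\text{ hit by }w}\ \sum_z|H_{\lambda,z}|\ \ge\ (h-n_\beta)|\mu_\beta|\enspace .
\]
Summed over the unspoiled pairs, these forms contribute at least $(1-d_\beta)(1-n_\beta/h)|\mu_\beta|\ge(1-\xi)|\mu_\beta|$. No form is counted for two blocks. Adding its mass form, a good node contributes at least
\[
(1-\xi)\sum\nolimits_c|\mu_{w,c}|+\Big|\chi_wC-\sum\nolimits_c\mu_{w,c}\Big|\ge(1-\xi)C\enspace .
\]
There are $k/C$ nodes, and $(1-\xi)(1-\xi(1+\kappa))\ge1-2\xi(1+\kappa)$.
\end{proof}

\subsection{Satisfiable formulas}

Given $\chi$, we draw a sparse vector $b$ as follows. For each copy, take an independent random perfect labeling. Split each pool into \emph{groups} of $h$ members of equal sign, leaving at most two incomplete groups. Independently for each copy, pool and group, give the members of the group distinct, uniformly random slots.

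Each block $(w,c)$ now has a label and a slot in each of its pools, and these select one coordinate. Let $b$ equal $\chi_w$ there and zero elsewhere in the block. Given $\chi$, the selected coordinate is uniform in the block. Hence $\nnz(b)=k$ and $\E[b\mid\chi]=a_\chi$.

Choosing the coordinates independently would give a covariance close to $I/q$. The next lemma says that our choice is almost as good in every direction, and much better on the range of $P$.

\begin{lemma}\label{lem:iso}
Let $\Sigma=\E[(a_\chi-b)(a_\chi-b)^T]$, where $\chi$ is uniform. Then $\|\Sigma\|\le\frac h{h-1}\cdot\frac1q$ and $\|P\Sigma P\|\le\frac{2h}D\cdot\frac1q$.
\end{lemma}
\begin{proof}
View $x\in\R^m$ as a family of functions $x_{w,c}(\ell,\mathbf z)$ of a uniform argument, so that $\|x\|^2=q\sum_{w,c}\E x_{w,c}^2$. Then
\[
\langle x,b-a_\chi\rangle=\sum\nolimits_c\sum\nolimits_w\chi_w\,(x_{w,c}-\E x_{w,c})\enspace ,
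\]
where each function is evaluated at the selected coordinate. Given $\chi$, the terms for different copies are independent and have mean zero. For the first bound it is therefore enough to treat one copy, and we drop the index $c$.

Use the orthogonal decomposition $x_w-\E x_w=\sum_Sx_{w,S}$, where $S$ ranges over sets of pools containing $w$. The function $x_{w,S}$ depends only on $\ell$ and $(z_e)_{e\in S}$, and it has mean zero in each $z_e$ with $e\in S$. Given $\chi$ and the labels, the slots in different pools are independent. So $x_{w,S}$ and $x_{w',S'}$ have product of conditional mean zero whenever $S\ne S'$, and we may treat each $S$ separately.

If $S=\emptyset$, the functions depend only on the labels, which are independent of $\chi$. Since the signs are pairwise uncorrelated, $\E(\sum_w\chi_wx_{w,\emptyset})^2=\sum_w\E x_{w,\emptyset}^2$.

If $S\ne\emptyset$, fix $\chi$ and the labels. For distinct members $w,w'$ of $e$, let $J_e(w,w')=-1/(h-1)$ if they are in the same group, and $J_e(w,w')=0$ otherwise. Let $J_e(w,w)=1$. For zero-mean functions $f,f'$ on $[h]$, evaluated at the slots of $w$ and $w'$ in $e$, the expected product is $J_e(w,w')\,\E_zf(z)f'(z)$. Taking tensor products over $e\in S$,
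\[
\E\Big(\sum\nolimits_w\chi_wx_{w,S}\Big)^2=\sum_{w,w'}J_S(w,w')\,\langle\chi_wx_{w,S},\chi_{w'}x_{w',S}\rangle_{L^2([h]^S)},\qquad J_S(w,w')=\prod_{e\in S}J_e(w,w')\enspace .
\]
If $|S|=1$, the matrix $J_S$ is block diagonal with blocks $\frac h{h-1}I-\frac1{h-1}\mathbf 1\mathbf 1^T$. If $|S|\ge2$, each row has at most $h-1$ off-diagonal non-zeros, each of size at most $(h-1)^{-2}$. In both cases $J_S\preceq\frac h{h-1}I$. Averaging over the labels and summing over $S$ and $c$ proves the first bound.

For the second bound, note that a vector in the range of $P$ has the form
\[
x_{w,c}(\ell,\mathbf z)=\alpha_w+\sum\nolimits_{e\ni w}f_{e,c,\pi_{w,e}(\ell)}(z_e)\enspace ,
\]
where every $f_{e,c,\lambda}$ has mean zero on $[h]$. Let $\Psi=\sum_{e,c}\E_{\lambda,z}f_{e,c,\lambda}(z)^2$. The summands above are orthogonal and each pool has $D$ members, so $\|x\|^2\ge qD\Psi$.

The constants $\alpha_w$ do not contribute to $\langle x,b-a_\chi\rangle$. The labeling is perfect, so all members of $(e,c)$ evaluate the same function $f=f_{e,c,\lambda}$, with $\lambda$ uniform. A complete group therefore contributes $\pm\sum_zf(z)=0$. Given $\chi$ and the labels, the incomplete groups contribute independent zero-mean terms, each with variance at most $h\,\E_zf(z)^2$. Hence $\E\langle x,b-a_\chi\rangle^2\le2h\Psi\le\frac{2h}{Dq}\|x\|^2$.
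\end{proof}

Choose a polynomially bounded integer $\sigma\ge m^2$ that is divisible by $T_0$. Put $T=q\sigma^2$ and $s=Tk=m\sigma^2$. Let $Z$ be the $m\times T$ matrix in which each target appears as a column $T/T_0$ times.

\begin{lemma}\label{lem:complete}
Suppose the formula is satisfiable. There are $B_1,\dots,B_C\in\{0,\pm1\}^{m\times T}$, with $k$ non-zeros in each column, such that the matrices $F_i=Z-B_i$ and their average $\bar F$ satisfy
\[
\|F_i\|^2\le(1+\xi)\sigma^2,\qquad\|PF_i\|\le\xi\sigma,\qquad\|\bar F\|\le2\xi\sigma\enspace .
\]
\end{lemma}
\begin{proof}
Draw all columns of all the $B_i$ independently as above. Then $\E F_iF_i^T=T\Sigma$ and $\E\bar F\bar F^T=T\Sigma/C$. Let $F$ be any of these $C+1$ matrices. Its columns are independent and have squared norm at most $k$, so $\E\|FF^T-\E FF^T\|_F\le k\sqrt T$. In some outcome, all $C+1$ deviations are thus at most $(C+1)k\sqrt T\le(C+1)m\sigma\le\xi^2\sigma^2/2$. Now apply Lemma~\ref{lem:iso}, recalling that $T/q=\sigma^2$ and $2h/D=\xi^2/2$.
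\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $\sigma\ge m^{c+2}$. Let $N\ge2\sigma$ be a polynomially bounded integer with $N^2\ge8Ks/\xi$. Let $\tilde P=\frac1N[\,P\ P\ \cdots\ P\,]$ consist of $N^2$ copies, so that $\tilde P\tilde P^T=P$. The instance is
\[
A=[\,Z\quad\sigma\tilde P\,],\qquad\eps=(1+\xi)\sigma\enspace .
\]

If the formula is satisfiable, take $B=[\,B_1\ \ 0\,]$. The diagonal blocks of $(A-B)^T(A-B)$ have norm at most $(1+\xi)\sigma^2$. Its off-diagonal block has norm $\sigma\|PF_1\|\le\xi\sigma^2$. So $\OPT_s(A)^2\le(1+2\xi)\sigma^2\le\eps^2$.

Now let $B$ be any matrix with $\nnz(B)\le8Ks$, and let $F$ consist of the first $T$ columns of $A-B$. The matrix $B$ vanishes on all but a $\xi$ fraction of the copies of $P$. Therefore $(A-B)(A-B)^T\succeq(1-\xi)\sigma^2P+FF^T$. Taking the inner product with $W/\tr W$ and using \eqref{eq:facts},
\begin{equation}\label{eq:test}
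\|A-B\|^2\ge\sigma^2\Big(1-\xi+\frac{\tr(WFF^T)}{(1+\xi)s}\Big)\enspace .
\end{equation}
Suppose that the formula is unsatisfiable and $\nnz(B)\le Ks$. Every real $f$ satisfies $f^2\ge2|f|/K-\mathbf 1[f\ne0]/K^2$. Apply this to the value of each form on each column of $F$. The first $T$ columns of $B$ have at most $Kk$ non-zeros on average, so Lemma~\ref{lem:sound} and \eqref{eq:facts} give
\[
\frac{\tr(WFF^T)}s\ge\frac2K\big(1-2\xi(1+K)\big)-\frac{K+\xi}{K^2}\ge\frac1K-9\xi\enspace .
\]
Hence $\OPT_{Ks}(A)^2\ge(1+1/K-11\xi)\sigma^2$. All entries of $A$ are at most $1/2$ in magnitude, so $\gamma\le\sqrt m$ and $m^c\gamma\le\xi\sigma$. For small enough $\xi$ this is the required gap.

It remains to check the two definitions. By \eqref{eq:test}, $\OPT_s(A)^2\ge\sigma^2/2\ge m^4/2$ for every formula. Since $m\ge1/\xi$, the pair $(A,s)$ is an $\eta$-data instance when $\xi$ is small. Each row has L1 norm at least $T/q=\sigma^2$, while each column has L1 norm at most $m$. Finally $\|A\|^2\le\|A\|_F^2\le\sum|A_{ij}|$ and $\sum|A_{ij}|\ge m\sigma^2\ge50m$. So the conditions of \cite{AKL13} hold.
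\end{proof}

\section{Proof of Theorem~\ref{thm:general}}

\subsection{The lower bound}

We need a subspace that can hold the rows of the error when the formula is satisfiable, but that otherwise contains only functions that are spread out. It comes from smooth label cover. An instance of that problem is a regular graph on a vertex set $\mathcal V$, a label set $\Lambda$, and a map $\pi_{e,v}$ on $\Lambda$ for each edge $e$ and endpoint $v$. A labeling $\ell$ satisfies $e=uv$ if $\pi_{e,u}(\ell(u))=\pi_{e,v}(\ell(v))$.

\begin{theorem}[\cite{Kho02,GRSW16}, in the form used in \cite{BRS17}]\label{thm:smooth}
For every $\zeta'>0$ there is $d$ such that, for every $\nu>0$, there is a polynomial-time reduction from 3SAT to instances with $|\Lambda|$ constant and the following properties. If the formula is satisfiable, some labeling satisfies every edge. Otherwise none satisfies a $\zeta'$ fraction of the edges. Each $\pi_{e,v}$ is at most $d$-to-one. For every $v$ and all $\ell\ne\ell'$, at most a $\nu$ fraction of the edges $e$ at $v$ have $\pi_{e,v}(\ell)=\pi_{e,v}(\ell')$. Any set containing a fraction $f$ of the vertices spans at least a fraction $f^2/2$ of the edges.
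\end{theorem}

Let $\Omega=\mathcal V\times[C]^\Lambda$. For a function $g$ on $\Omega$, write $g_v=g(v,\cdot)$. Norms of functions are taken under the uniform probability measure.

\begin{lemma}\label{lem:spread}
For fixed $C$ and $\beta>0$, one can compute from a formula, in polynomial time, a set $\Omega$ as above and a subspace $\mathcal K\subseteq\R^\Omega$ such that:
\begin{enumerate}
\item $\E g_v=0$ for all $g\in\mathcal K$ and $v\in\mathcal V$.
\item If the formula is satisfiable, there is $\ell:\mathcal V\to\Lambda$ such that $(v,x)\mapsto\varphi(x_{\ell(v)})$ lies in $\mathcal K$ for every zero-mean $\varphi:[C]\to\R$.
\item Otherwise, every $g\in\mathcal K$ satisfies $\|g_v\|_4\le2\|g_v\|_2+\beta\|g\|_2$ for all but a $\beta$ fraction of the $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal K$ consist of the functions $g(v,x)=\sum_{\ell\in\Lambda}\varphi_{v,\ell}(x_\ell)$ in which every $\varphi_{v,\ell}$ has mean zero and
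\[
\sum_{\ell:\,\pi_{e,u}(\ell)=\lambda}\varphi_{u,\ell}=\sum_{\ell:\,\pi_{e,v}(\ell)=\lambda}\varphi_{v,\ell}\qquad\text{for every edge $e=uv$ and every $\lambda$}\enspace .
\]
The first two claims are immediate. For the third, let $\|g\|_2=1$ and $\alpha=\beta/\sqrt C$. Suppose $\|\varphi_{v,\ell}\|_2<\alpha$ for all $\ell$. Then $|\varphi_{v,\ell}|\le\beta$ pointwise, and by independence
\[
\E g_v^4\le3\|g_v\|_2^4+\beta^2\|g_v\|_2^2\le(2\|g_v\|_2+\beta)^4\enspace .
\]
So it is enough to rule out that a $\beta$ fraction of the vertices have a label with $\|\varphi_{v,\ell}\|_2\ge\alpha$. Suppose they do, and discard those with $\|g_v\|_2^2>2/\beta$. The remaining set $\mathcal V'$ has at least a $\beta/2$ fraction of the vertices, so it spans at least a $\beta^2/8$ fraction of the edges.

For $v\in\mathcal V'$, call $\ell$ \emph{large} if $\|\varphi_{v,\ell}\|_2\ge\alpha/2$, and \emph{visible} if $\|\varphi_{v,\ell}\|_2\ge\alpha/(4d)$. There are at most $L_1=8/(\beta\alpha^2)$ large labels and at most $L_2=4d^2L_1$ visible ones. Choose $\zeta'=\beta^2/(16L_1^2)$, which determines $d$, and then $\nu=\beta^2/(16L_2^2)$. By smoothness, at least a $\beta^2/16$ fraction of all edges lie in $\mathcal V'$ and have both maps injective on the visible labels.

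Take such an edge $uv$, and a label $\ell$ with $\|\varphi_{u,\ell}\|_2\ge\alpha$. In the constraint for $\lambda=\pi_{e,u}(\ell)$, the invisible labels contribute norm at most $\alpha/4$ to each side. So the left side has norm at least $3\alpha/4$, and the right side must contain a large label of $v$. Choosing a random large label at each vertex of $\mathcal V'$ thus satisfies an expected fraction at least $\beta^2/(16L_1^2)=\zeta'$ of the edges. This contradicts Theorem~\ref{thm:smooth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Let $M=\lceil2^{18}K\rceil$. Apply the construction of Section~\ref{sec:hard} with $\xi\le1/(8MK)$. Apply Lemma~\ref{lem:spread} to the same formula, with a constant $\beta$ so small that $4\beta\sqrt K+4\sqrt{q\beta}\le1/8$.

Form $Z'$ by replacing each column $j$ of $Z$ with $|\Omega|$ copies, indexed by $(j,v,x)$. Put $s'=|\Omega|s$ and $\sigma'=\sigma\sqrt{|\Omega|}$, so that $s'=m\sigma'^2$. Let $Q$ be the projector on $\R^{[T]\times\Omega}$ that, for each $j$, projects onto $\mathcal K^\perp$. Take $N$ with $N^2\ge Ks'/\xi$. Define $\tilde P$ as before, and let $\tilde Q$ be $1/N$ times a vertical stack of $N^2$ copies of $Q$. The instance has budget $s'$, with
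\[
A=\begin{pmatrix}Z'&\sigma'\tilde P\\\sigma'\tilde Q&0\end{pmatrix},\qquad\eps=(1+4\xi)\sigma'\enspace .
\]
For a sketch $B$, let $F$ denote the upper left block of $A-B$.

\medskip\noindent\emph{Satisfiable formulas.} In column $(j,v,x)$ of the upper left block of $B$, put column $j$ of $B_i$, where $i=x_{\ell(v)}$. Let $B$ vanish elsewhere, so that $\nnz(B)=s'$. Then $FF^T$ is $|\Omega|$ times the average of the $F_iF_i^T$. Hence $\|F\|\le(1+\xi)\sigma'$ and $\|PF\|\le\xi\sigma'$.

For fixed $j$, each row of $F$ is a function of $x_{\ell(v)}$, so it differs from its mean by an element of $\mathcal K$. Constants are orthogonal to $\mathcal K$. Thus $FQ$ is $\bar F$ with every column repeated $|\Omega|$ times, and $\|FQ\|\le2\xi\sigma'$.

Replacing $F$ by $(I-P)F(I-Q)$ therefore changes $A-B$ by at most $3\xi\sigma'$ in norm. After this replacement, the three non-zero blocks have mutually orthogonal row spaces and mutually orthogonal column spaces. So $\|A-B\|\le(1+\xi)\sigma'+3\xi\sigma'=\eps$.

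\medskip\noindent\emph{Unsatisfiable formulas.} Let $\nnz(B)\le Ks'$. We may assume $\|F\|\le2\sigma'$. Take unit vectors $y$ and $y'$, in the ranges of $P$ and $Q$ respectively, with $y^TFy'=\|PFQ\|$. The matrix $B$ vanishes on the columns of at least a $1-\xi$ fraction of the copies of $P$, and on the rows of at least a $1-\xi$ fraction of the copies of $Q$. Spread $y$ and $y'$ evenly over these copies to get unit vectors $\tilde y$ and $\tilde y'$. Multiplying $A-B$ by $(y,\tilde y')/\sqrt2$ on the left and by $(y',\tilde y)/\sqrt2$ on the right gives
\begin{equation}\label{eq:firstorder}
\|A-B\|\ge(1-\xi)\sigma'+\tfrac12\|PFQ\|\enspace .
\end{equation}

It remains to bound $\|PFQ\|$ from below. For each $j$ and each form $\phi_r$, let $f(v,x)$ be the value of $\phi_r$ on column $(j,v,x)$ of $F$. Let $g$ be the orthogonal projection of $f$ onto $\mathcal K$, and let $p=\Pr_x[f_v(x)\ne0]$. For a quantity depending on $(j,r,v)$, write $\Av[\,\cdot\,]=\frac1k\E_j\E_v\sum_r\omega_r(\cdot)$. By \eqref{eq:facts},
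\begin{equation}\label{eq:av}
\Av[1]\le2q,\qquad\Av[p]\le2K,\qquad\Av\|f_v\|_2^2\le8,\qquad\Av\|f_v-g_v\|_2^2\le2\|PFQ\|^2/\sigma'^2\enspace .
\end{equation}
Here the last two averages equal $\tr(WFF^T)/s'$ and $\tr(WFQF^T)/s'$ respectively.

For each $(j,v)$, draw $x^1,\dots,x^M$ independently, and average the columns $(j,v,x^i)$ of the upper left block of $B$. Over random $j$ and $v$, the resulting vector has at most $MKk$ non-zeros in expectation. Put $\psi=\E\big|\frac1M\sum_if_v(x^i)\big|$. Applying Lemma~\ref{lem:sound} to the averaged vector gives
\begin{equation}\label{eq:lowpsi}
\Av[\psi]\ge1-2\xi(1+MK)\ge1/2\enspace .
\end{equation}
We now bound $\psi$ from above in three cases.

First, suppose $p>2^{-8}$. Since $g_v$ has mean zero,
\[
\psi\le|\E f_v|+\|f_v\|_2/\sqrt M\le16\sqrt p\,\big(\|f_v-g_v\|_2+\|f_v\|_2/\sqrt M\big)\enspace .
\]

Second, suppose $p\le2^{-8}$ and $v$ satisfies the inequality of Lemma~\ref{lem:spread} for $g$. Split $g_v$ according to whether $f_v$ vanishes. By H\"older's inequality,
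\[
\|g_v\|_2\le\|f_v-g_v\|_2+p^{1/4}\|g_v\|_4\le\|f_v-g_v\|_2+\tfrac12\|g_v\|_2+\tfrac\beta4\|g\|_2\enspace .
\]
As $\|g\|_2\le\|f\|_2$, it follows that $\|f_v\|_2\le3\|f_v-g_v\|_2+\beta\|f\|_2$. Hence
\[
\psi\le\E|f_v|\le\sqrt p\,\big(3\|f_v-g_v\|_2+\beta\|f\|_2\big)\enspace .
\]

Third, in all other cases use $\psi\le\|f_v\|_2$. For each $(j,r)$ this concerns at most a $\beta$ fraction of the $v$.

Adding the three bounds and using Cauchy--Schwarz with \eqref{eq:av},
\[
\Av[\psi]\le32\sqrt K\,\frac{\|PFQ\|}{\sigma'}+64\sqrt{K/M}+4\beta\sqrt K+4\sqrt{q\beta}\le32\sqrt K\,\frac{\|PFQ\|}{\sigma'}+\frac14\enspace .
\]
By \eqref{eq:lowpsi}, $\|PFQ\|\ge\sigma'/(128\sqrt K)$. Finally, \eqref{eq:firstorder} and $\xi\le2^{-21}K^{-2}$ give
\[
\|A-B\|\ge\Big(1-\xi+\frac1{256\sqrt K}\Big)\sigma'>\Big(1+\frac1{300\sqrt K}\Big)\eps\enspace .\qedhere
\]
\end{proof}

\subsection{The upper bound}

On general matrices independent sampling can lose logarithmic factors, so we round the program with the following theorem.

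\begin{theorem}[{\cite[Theorem 1.1]{EJ26}}]\label{thm:KS}
Given rational symmetric matrices $H_e$ of rank at most one, a deterministic polynomial-time algorithm finds signs $\chi_e$ with $\|\sum_e\chi_eH_e\|\le13\,\|\sum_eH_e^2\|^{1/2}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
We may assume $\nnz(A)>s$. Then $\OPT_s(A)$ lies between the smallest non-zero $|A_{ij}|$ and $\|A\|_F$. For a guess $\eps$, consider \eqref{c:persp}--\eqref{c:budget} with $t=\eps^2$, together with the analogue of \eqref{c:row} for columns. Also require $p_{ij}=1$ where $|A_{ij}|>\eps$, and $|X_{ij}|\le2\eps p_{ij}$ elsewhere. If $\eps\ge\OPT_s(A)$, the solution in Lemma~\ref{lem:moment} is feasible. A search over powers of $1+\delta$ therefore finds a solution with $\eps\le(1+\delta)\OPT_s(A)$.

Let $K=2/\delta^2$ and $S=2Ks$. For each position $e=(i,j)$ with $p_e>0$, round $\min\{1,Kp_e\}$ up to a power of two, $\rho_e$. Then $\sum_e\rho_e\le S$. Where $p_e=0$ or $\rho_e=1$, set $B_e=X_e$.

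The other positions have $p_e\le1/2$, so $X_e^2/p_e\le Y_e\le2(Y_e-X_e^2)$. For these, define $a_e$ by $X_e=\delta\eps\rho_ea_e$. Then $|a_e|\le2/(K\delta)\le1$ and $\rho_ea_e^2\le(Y_e-X_e^2)/\eps^2$. By \eqref{eq:rowvar} and its analogue for columns, the sum of $\rho_ea_e^2$ over any row or column is at most $1$. Writing $\mathbf e_i$ for the standard basis vectors, let $H_e=y_ey_e^T$, where
\[
y_e=\big(\sqrt{|a_e|}\,\mathbf e_i,\ \ \sign(a_e)\sqrt{|a_e|}\,\mathbf e_j,\ \ a_e\mathbf e_i,\ \ a_e\mathbf e_j,\ \ S^{-1/2}\big)\in\R^m\oplus\R^n\oplus\R^m\oplus\R^n\oplus\R\enspace .
\]
Consider $H=\sum_e\rho_eH_e$. Its $(1,2)$ block has the entries $\rho_ea_e$. Let $u$ be its largest diagonal entry in the last three summands. Initially $u\le1$.

For $l$ running from its largest relevant value down to $1$, take the positions that currently have $\rho_e=2^{-l}$. Each $y_e$ has at most five non-zeros, and $\|y_e\|^2\le4|a_e|+1/S\le5$. Summing over these positions,
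\[
\Big\|\sum\nolimits_eH_e^2\Big\|\le5\max_\iota\sum\nolimits_e\|y_e\|^2y_e(\iota)^2\le25\cdot2^lu\enspace .
\]
For a coordinate $\iota$ in the first two summands, this uses $(4|a_e|+1/S)|a_e|\le4a_e^2+1/S$. Obtain signs from Theorem~\ref{thm:KS}, and replace $\rho_e$ by $(1+\chi_e)\rho_e$. This moves $H$ by at most $65\cdot2^{-l/2}\sqrt u$ in norm. In particular, $\sqrt u$ grows by at most $33\cdot2^{-l/2}$.

These increments are summable, so $u=O(1)$ throughout, and $H$ moves by $O(1)$ in total. At the end every $\rho_e$ is $0$ or $1$, and we set $B_e=\delta\eps\rho_ea_e$. The last diagonal entry of $H$ shows that $\nnz(B)=O(S)=O(s/\delta^2)$. Its $(1,2)$ block shows that $\|X-B\|=O(\delta\eps)$. Thus $\|A-B\|\le(1+O(\delta))\OPT_s(A)$, and rescaling $\delta$ finishes the proof.
\end{proof}

\appendix

\section{Rounding to the Integers}\label{app:int}

A matrix can also be compressed by quantizing its entries. Let $\OPT_\Z(A)$ be the minimum of $\|A-B\|$ over $B\in\Z^{m\times n}$.

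\begin{theorem}
For every $A$ and $0<\eta\le1$, one can find in expected polynomial time an integer matrix $B$ with
\[
\|A-B\|\le\sqrt{2(1+\eta)}\;\OPT_\Z(A)+m\sqrt{\ln(4m)/\eta}\enspace .
\]
For all fixed $\eta,c>0$, it is NP-hard to achieve error $(\sqrt2-\eta)\OPT_\Z(A)+m^c$.
\end{theorem}
\begin{proof}
By subtracting an integer matrix we may assume $|A_{ij}|\le1/2$. Then $\gamma\le\sqrt m$, and the entries of an optimal $B$ are at most $mn$ in magnitude. Minimize $t$ subject to \eqref{c:bias}, \eqref{c:row}, $|X_{ij}|\le mn$, and $Y_{ij}\ge(2z+1)X_{ij}-z(z+1)$ for all integers $|z|\le mn$. The last constraints hold when $X_{ij}$ is an integer and $Y_{ij}=X_{ij}^2$, so $t\le\OPT_\Z(A)^2$.

Round each $X_{ij}$ to $z=\lfloor X_{ij}\rfloor$ or $z+1$, independently and without bias. The result has second moment $(2z+1)X_{ij}-z(z+1)\le Y_{ij}$. By \eqref{eq:biasvar} and \eqref{eq:rowvar}, Lemma~\ref{lem:trunc} applies with $\mu=2t$ and $\theta=1/4$. Repeat until its bound holds.

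For hardness, use the matrix from the proof of Theorem~\ref{thm:hard}. In the satisfiable case the sketch given there is integral. In the unsatisfiable case, let $B$ be integral with $\|A-B\|^2\le2\sigma^2$. Each non-zero of $B$ contributes at least $1/4$ to $\|A-B\|_F^2\le2m\sigma^2$. So $\nnz(B)\le8s$, and \eqref{eq:test} applies.

On the columns of $F$ the pool forms take integer values, for which $f^2\ge|f|$. The mass forms satisfy $f^2\ge|f|-1$ and have total weight $\xi k$. Lemma~\ref{lem:sound} now gives $\tr(WFF^T)\ge(1-19\xi)s$. Hence $\|A-B\|^2\ge(2-21\xi)\sigma^2$.
\end{proof}

\section{One Pass over Randomly Ordered Columns}\label{app:stream}

Suppose that $n$, $\gamma$ and a target error $\eps$ are known. Let $b=\lceil3n\gamma^2m\ln(mn/\theta)/(\eta^3\eps^2)\rceil$, and assume $b\le n$. When the columns have comparable norms, and the stable rank, $\eps/\|A\|$, $\eta$ and $\theta$ are constants, we have $b=O(m\log(mn))$.

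\begin{theorem}
For every $K\ge1$ there is a one-pass algorithm that stores $O(b)$ columns, runs in time $n\cdot\mathrm{poly}(m,b)$, and outputs $B$ column by column, with the following guarantees. With probability at least $1-\theta$, we have $\|A-B\|\le(\sqrt{1+1/K}+O(\eta))\eps$. If $\OPT_s(A)\le\eps$, then $\E\nnz(B)\le Ks$ for all but a $\theta$ fraction of the column orders.
\end{theorem}
\begin{proof}
Cut the stream into batches of between $b$ and $2b$ columns. On a batch of $n'$ columns, minimize $\sum p_{ij}$ subject to \eqref{c:persp}--\eqref{c:row} with $t=(1+\eta)^2\eps^2n'/n$. Then apply Steps~\ref{st:sample} and~\ref{st:trunc} once. Together, the solutions satisfy \eqref{c:persp}--\eqref{c:row} for $A$ with $t=(1+\eta)^2\eps^2$. Lemmas~\ref{lem:moment} and~\ref{lem:trunc} give the error bound, since $b\le n$ implies $R\sqrt{\ln(m/\theta)}\le\eta\eps$.

For the sparsity, apply Step~\ref{st:trunc} to an optimal $s$-sparse sketch. As in Lemma~\ref{lem:trunc}, its error columns $f_j$ then satisfy $\|f_j\|\le R$ and $\sum_jf_jf_j^T\preceq(1+\eta)\eps^2I$. Now use the matrix Chernoff bound for sampling without replacement \cite{Tro11}. The sum of $f_jf_j^T$ over a given batch has norm above $(1+\eta)^2\eps^2n'/n$ with probability at most $m\exp(-\eta^2\eps^2b/(3nR^2))\le\theta/n$. If this happens for no batch, the sketch is feasible in every batch, and the minima sum to at most $s$.
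\end{proof}

\begin{thebibliography}{GRSW16}\small

\bibitem[ACD+24]{ACD24} N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco and C. Musco. Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379, 2024.

\bibitem[AHK06]{AHK06} S. Arora, E. Hazan and S. Kale. A fast random sampling algorithm for sparsifying matrices. \emph{APPROX-RANDOM}, 2006.

\bibitem[AKL13]{AKL13} D. Achlioptas, Z. Karnin and E. Liberty. Near-optimal entrywise sampling for data matrices. \emph{NIPS}, 2013. arXiv:1311.4643.

\bibitem[AM07]{AM07} D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. \emph{J. ACM} 54(2), 2007.

\bibitem[BKKS21]{BKKS21} V. Braverman, R. Krauthgamer, A. Krishnan and S. Sapir. Near-optimal entrywise sampling of numerically sparse matrices. \emph{COLT}, 2021.

\bibitem[BRS17]{BRS17} J. Bri\"et, O. Regev and R. Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory of Computing} 13, 2017.

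\bibitem[DZ11]{DZ11} P. Drineas and A. Zouzias. A note on element-wise matrix sparsification via a matrix-valued Bernstein inequality. \emph{Inform. Process. Lett.} 111(8), 2011.

\bibitem[EJ26]{EJ26} E. Ezeunala and H. Jiang. Kadison--Singer in deterministic polynomial time. arXiv:2609.17266, 2026.

\bibitem[Fei98]{Fei98} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45(4), 1998.

\bibitem[FG06]{FG06} A. Frangioni and C. Gentile. Perspective cuts for a class of convex 0--1 mixed integer programs. \emph{Math. Program.} 106, 2006.

\bibitem[FHKS02]{FHKS02} U. Feige, M. Halld\'orsson, G. Kortsarz and A. Srinivasan. Approximating the domatic number. \emph{SIAM J. Comput.} 32(1), 2002.

\bibitem[FKT15]{FKT15} D. Foster, H. Karloff and J. Thaler. Variable selection is hard. \emph{COLT}, 2015.

\bibitem[GRSW16]{GRSW16} V. Guruswami, P. Raghavendra, R. Saket and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. \emph{ACM Trans. Algorithms} 12(1), 2016.

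\bibitem[JS68]{JS68} K. Jogdeo and S. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. \emph{Ann. Math. Statist.} 39(4), 1968.

\bibitem[Kho02]{Kho02} S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. \emph{FOCS}, 2002.

\bibitem[LMW26]{LMW26} H. Lin, V. Mirrokni and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

\bibitem[LSV86]{LSV86} L. Lov\'asz, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.} 7(2), 1986.

\bibitem[MR26]{MR26} C. Musco and I. Ramesh. Nearly instance optimal sparse matrix approximation from matrix-vector products. arXiv:2606.12179, 2026.

\bibitem[MSS15]{MSS15} A. Marcus, D. Spielman and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.} 182(1), 2015.

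\bibitem[Nat95]{Nat95} B. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.} 24(2), 1995.

\bibitem[Pis81]{Pis81} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.

\bibitem[PWE15]{PWE15} M. Pilanci, M. Wainwright and L. El Ghaoui. Sparse learning via Boolean relaxations. \emph{Math. Program.} 151, 2015.

\bibitem[Raz98]{Raz98} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27(3), 1998.

\bibitem[SMV+26]{SMV26} P. Sao, N. Miniskar, P. Valero-Lara, K. Teranishi and S. Seal. Product-aware deterministic rounding for quantized matrix multiplication. arXiv:2609.31641, 2026.

\bibitem[SZ22]{SZ22} D. Spielman and P. Zhang. Hardness results for Weaver's discrepancy problem. arXiv:2205.01482, 2022.

\bibitem[Tro11]{Tro11} J. Tropp. Improved analysis of the subsampled randomized Hadamard transform. \emph{Adv. Adapt. Data Anal.} 3, 2011.

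\bibitem[Tro12]{Tro12} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12(4), 2012.

\end{thebibliography}

\end{document}
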